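# Minimax Rates, up to Logarithmic Factors, for Partially Linear Models with Two Sparse Additive Nuisance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the linear coefficient in a partially linear model with $p\ge n$ auxiliary covariates, when the nonparametric part and the mean of the linear covariate are both sparse additive functions. For normal errors, $p$ polynomial in $n$ and the least favorable fixed design, we determine the minimax rate up to logarithmic factors. The result covers all smoothness indices above $1/2$ and all sparsity levels at which both functions are estimable at a polynomial rate. When the two indices differ, the lower bound assumes $p\ge n^4$. Over a wide range, the usual product of two estimation rates is replaced by the smaller of two squared detection rates. For smoothness two and sparsity levels $n^a\le n^{\bar a}$ with $\bar a<4/5$, root-$n$ normal inference is possible if $a<\min\{7/18,(7-5\bar a)/8\}$, and impossible if $a$ exceeds this bound. The product condition requires $a+\bar a<3/5$. When the two classes coincide and are sufficiently sparse, we obtain the rate with no logarithmic gap, allowing sub-Gaussian errors, and the lower bound holds already for independent uniform covariates. The estimators use the sparsity and smoothness indices and require exhaustive search.

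**Key words and phrases:** Double selection; Minimax rate; Semiparametric regression; Sparse additive model.

## 1. Introduction

A partially linear model separates an effect of interest from a nonparametric adjustment for other covariates. Following Speckman (1988) and Robinson (1988), we write

$$
y_i=\beta x_i+f(t_i)+\varepsilon_i,\qquad x_i=g(t_i)+\eta_i,\qquad i=1,\dots,n, \tag{1.1}
$$

where $t_i\in[0,1]^p$ and $f,g$ are unknown. Ni, Zhang and Zhang (2009) combined a smoothing spline with a selection penalty and proved an oracle property for scalar $t_i$ and a fixed number of linear covariates. Cheng et al. (2015) developed the theory for growing dimension. Ni et al. closed by asking how nonparametric nuisance components affect the rate and limit law of the linear estimates when the dimension exceeds $n$, and they pointed to sparse additive models (Meier et al., 2009). We study this question for one coefficient, with both $f$ and $g$ sparse additive. Further bounded linear effects can be counted among the additive components.

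An additive function with $s$ active components of smoothness $\alpha$ can be estimated with squared error of order $sn^{-2\alpha/(2\alpha+1)}+s\log p/n$ (Raskutti et al., 2012). Existing conditions for inference on $\beta$ are expressed through such errors. Double machine learning needs the product of the two estimation errors to be $o(n^{-1/2})$ (Chernozhukov et al., 2018). Under approximate sparsity in an unordered dictionary, Bradic et al. (2019) showed that the sharp requirement is that one nuisance be estimable faster than $n^{-1/4}$. The debiased group lasso has a requirement of the same kind (Mitra and Zhang, 2016), and Cai and Guo (2017) gave lower bounds for sparse linear models. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) found optimal rates when only the error budgets of black-box learners are known. For ordered bases in fixed dimension, undersmoothing does better (Donald and Newey, 1994; see also Robins et al., 2009). With $p\ge n$, however, one must first decide which components to undersmooth.

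In this work we show that this decision costs only as much as detecting the components. The bias of a least squares estimate of $\beta$ depends on the distances of $f$ and $g$ from the selected space, and a good space is easier to find than a good estimate. The relevant quantity is $sn^{-4\alpha/(4\alpha+1)}$, known from signal detection in sparse additive models (Gayraud and Ingster, 2012; Kotekal and Gao, 2024). Moreover, only the simpler of the two nuisance functions matters until the other becomes very complex. Two further regimes then appear, and we determine the rate in all three.

Section 2 gives the model and the results. Section 3 constructs the estimator for unequal classes, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Double-Selection Estimators and Their Asymptotics

### 2.1. Double-Selection Estimators

Fix $R>0$. Let $\mathcal F(s,\alpha)$ consist of the functions $\sum_{j\in S}f_j(t_j)$ with $|S|=s$ and Hölder norms $\|f_j\|_{C^\alpha}\le R$. Zero components are allowed. We identify a function with its vector of values at $t_1,\dots,t_n$, and write $Y,x,\varepsilon,\eta$ for the other vectors in (1.1). Unless stated otherwise, the design $(t_i)$ is fixed and arbitrary.

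**(C1)** $|\beta|\le1$, $f\in\mathcal F(s_1,\alpha_1)$ and $g\in\mathcal F(s_2,\alpha_2)$, where $s_1,s_2\ge1$ and $\alpha_1,\alpha_2>1/2$ are given, the $\alpha_i$ are fixed, and $p\ge n$. The $2n$ errors are independent and centered, with bounded sub-Gaussian norms. Their variances $\sigma_\varepsilon^2,\sigma_\eta^2\in[1/2,2]$ are unknown.

Put $L=\log p$ and $\ell=\log n$. The projection onto a subspace $H$ is $P_H$. Constants $c,C$ depend only on the fixed quantities in the conditions, and $n$ is large. Our benchmark is Robinson's oracle estimator, which knows $E(x)$ and $E(Y)$:

$$
\beta^{\rm or}=\beta+\eta^T\varepsilon/\|\eta\|^2,\qquad 
\sqrt n\,(\sigma_\eta/\sigma_\varepsilon)(\beta^{\rm or}-\beta)\xrightarrow{d}N(0,1).
$$

The first lemma supplies approximating spaces without any restricted eigenvalue condition.

**Lemma 1.** For $i=1,2$, every $S$ with $|S|=s_i$ and every integer $k\ge1$, there is a subspace $H_i(S,k)\subset\mathbb R^n$, determined by the design, of dimension at most $C_0s_ik$. Every member of $\mathcal F(s_i,\alpha_i)$ supported on $S$ has squared distance at most $Cs_ink^{-2\alpha_i}$ from it.

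Take $C_0$ to be an integer. Given $k_1\ge k_2$, enlarge each $H_1(S_1,k_1)$ to dimension exactly $C_0s_1k_1$. Add $H_2(S_2,k_2)$, and enlarge the sum to dimension exactly $D=C_0(s_1k_1+s_2k_2)$. If $k_2>k_1$, use the opposite order. This defines a family $\mathcal H$ of spaces indexed by $(S_1,S_2)$. For $W\in\mathbb R^n$, let $\widehat H(W)$ minimize $\|(I-P_H)W\|^2$ over $\mathcal H$, and call the minimum $\mathrm{RSS}(W)$.

**Lemma 2.** Suppose $L\le\min(k_1,k_2)$ and $D\le n/2$, and put
$$\mathcal E=\sum_{i=1}^2s_i\{(k_iL)^{1/2}+nk_i^{-2\alpha_i}\}.$$
Let $W=\mu+\xi$, where $\mu=b_1f+b_2g+\mu_0$ is fixed and $|b_1|,|b_2|\le3$. Let the entries of $\xi$ be independent and centered, with variance $\tau^2\ge1/2$ and sub-Gaussian norm at most $C\tau$. With probability at least $1-n^{-5}$,
$$
\|(I-P_{\widehat H(W)})\mu\|^2+\big|\mathrm{RSS}(W)-\|\xi\|^2+\tau^2D\big|\le C(\tau^2\mathcal E+\|\mu_0\|^2).
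$$

The bound involves $\sqrt{k_i}$ where an estimation bound would involve $k_i$. All candidate spaces absorb the same expected amount of noise, so only the fluctuations affect the selection.

As in Belloni et al. (2014), we select for both $x$ and $Y$ and then refit:
$$
V=\widehat H(x)+\widehat H(Y),\qquad 
\tilde\beta=\frac{x^T(I-P_V)Y}{x^T(I-P_V)x}. \tag{2.1}
$$

### 2.2. Asymptotic Theory: Equal Classes

**Theorem 1.** Assume (C1) with $s_1=s_2=s$ and $\alpha_1=\alpha_2=\alpha$. Let $k_1=k_2=k=\lceil(n^2/L)^{1/(4\alpha+1)}\rceil$, and suppose $L\le n^{1/(2\alpha+1)}$ and $sk=o(n)$. Put
$$
r_n=s\big(\sqrt{\log p}\,/\,n\big)^{4\alpha/(4\alpha+1)}.
$$

a. Uniformly over designs and parameters,
$$\tilde\beta-\beta=\{1+o_p(1)\}(\beta^{\rm or}-\beta)+O_p(r_n).$$

b. Let the $t_i$ be independent and uniform on $[0,1]^p$, let the errors be normal and independent of them, and let $p\ge s^3$. Every estimator has error at least $c(n^{-1/2}+r_n)$ with probability at least $1/3$ at some parameter value.

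Thus the exact minimax rate in this setting is $n^{-1/2}+r_n$. When $r_n=o(n^{-1/2})$, the estimator $\tilde\beta$ has the oracle limit law.

### 2.3. Asymptotic Theory: Arbitrary Classes

We now allow the two classes to differ, under one more condition.

**(C2)** The errors are normal. For fixed $c_1,c_2>0$, we have $p\le n^{c_2}$ and $s_i\le n^{2\alpha_i/(2\alpha_i+1)-c_1}$ for $i=1,2$.

The bound on $s_i$ says that the estimation rate quoted in Section 1 tends to zero polynomially, however slowly. Define
$$
\rho_i=s_in^{-4\alpha_i/(4\alpha_i+1)}+s_i^{2\alpha_i+1}n^{-2\alpha_i}.
$$
The first term is the squared detection rate. The second is the squared approximation error left by a space whose dimension is of order $n$.

Write $(s,\alpha,\rho)$ for the class with the smaller $\rho_i$, which we call the *simpler class*, and $(\bar s,\bar\alpha,\bar\rho)$ for the other. Ties are broken arbitrarily. Put
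$$
\delta_n=\rho+\frac sn\,(n\bar\rho)^{1/(4\alpha)}+\big(s^{2\alpha+1}n^{-2\alpha}\,\bar\rho\big)^{1/2}. \tag{2.2}
$$

**Theorem 2.** Under (C1) and (C2), the randomized estimator $\hat\beta$ of Section 3 satisfies
$$
|\hat\beta-\beta^{\rm or}|\le C(n\log n)^{-1/2}+\delta_n(\log n)^C
$$
with probability at least $1-C/n$, for every design and every parameter value.

**Theorem 3.** Assume (C1) and (C2). If $\alpha_1\ne\alpha_2$, assume also $p\ge n^4$. There is a design on which every estimator, randomized or not, has error at least
$$
c\{n^{-1/2}+\delta_n(\log n)^{-C}\}
$$
with probability at least $1/3$ at some parameter value. This holds even when both error variances are known to equal one.

Theorems 2 and 3 identify $n^{-1/2}+\delta_n$ as the minimax rate for the least favorable design, up to logarithmic factors. With $k_0=(n\bar\rho)^{1/(2\alpha)}$, the three regimes are as follows. They are verified in the proof of Theorem 3.

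| Regime | Order of $\delta_n$ |
|---|---|
| $\bar\rho\le2n^{-1/(4\alpha+1)}$ | $sn^{-4\alpha/(4\alpha+1)}$ |
| $\bar\rho>2n^{-1/(4\alpha+1)}$ and $sk_0\le n$ | $(s/n)(n\bar\rho)^{1/(4\alpha)}$ |
| $\bar\rho>2n^{-1/(4\alpha+1)}$ and $sk_0>n$ | $(s^{2\alpha+1}n^{-2\alpha}\bar\rho)^{1/2}$ |

In the first regime the more complex function does not affect $\delta_n$. In every regime the rate is unchanged if the classes of $f$ and $g$ are interchanged. Substitution in (2.2) gives the following result for the smoothness associated with cubic splines.

**Corollary 1.** Assume (C1) and (C2) with $\alpha_1=\alpha_2=2$. Let the two sparsity levels, in either order, be of orders $n^a$ and $n^{\bar a}$, where $0\le a\le\bar a<4/5$. If
$$
a<\min\{7/18,\ (7-5\bar a)/8\},
$$
then $\sqrt n(\hat\beta-\beta^{\rm or})\to0$ in probability, uniformly over designs and parameters. If $a$ is strictly larger than this bound, no estimator is uniformly root-$n$ consistent.

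For comparison, the product condition is $a+\bar a<3/5$, and the $n^{-1/4}$ condition is $a<3/10$. At $a=0.38$ and $\bar a=0.75$, the two estimation rates are only $n^{-0.21}$ and $n^{-0.025}$, yet $\hat\beta$ is equivalent to the oracle.

## 3. Algorithm and Parameter Tuning

### 3.1. The Algorithm

For unequal classes we must ensure that the undetected part of the complex function cannot align with any member of the simpler class. We achieve this by enlarging the selected space repeatedly, in the spirit of the energy increment argument of Frieze and Kannan (1999). Each round uses fresh noise, obtained by Gaussian data splitting (see Rasines and Young, 2023). The last step compares pairs of supports, as in the estimation of linear functionals over unions of convex sets (Cai and Low, 2004).

Let $K_i=n^{2/(4\alpha_i+1)}$, written $K$ for the simpler class and $\bar K$ for the other. Put
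$$
N=n/\ell^2,\qquad \kappa=\bar\rho+n^{-1/2},\qquad m=\lceil\log_2n\rceil+2,\qquad 
k_*=\lfloor\min\{N/s,\max(K,k_0)\}\rfloor .
$$
Form $\mathcal H$ with $k_i=\lfloor\min(K_i,N/s_i)\rfloor$.

An *atom* is a space $H(S,k)$ of Lemma 1 for the simpler class, at a level $k\in\{k_*,2k_*,4k_*,\dots\}$ with $k\le N/s$. Its cost is
$$q(k)=s\sqrt k+sk\kappa .$$
For a set $A$ of atoms, $q(A)$ is their total cost, and $V+A$ is the sum of $V$ and these atoms.

For each multiple $b$ of $1/n$ in $[-2,2]$, set
$$
(W,U)=\begin{cases}(x,\ Y-bx)&\text{if the class of } f\text{ is simpler},\\ (Y-bx,\ x)&\text{otherwise.}\end{cases}
$$
Compute $T(b)$ as follows, with constants $A_1,A_2$ discussed in Section 3.2.

1. Let $\tau_0^2$ be $\max\{1/4,\ \mathrm{RSS}(W)/(n-D)-\kappa\ell^{A_1}\}$, rounded down to a multiple of $1/n$.

2. Put $\pi_0=1-\ell^{-2}$ and $\pi_1=\dots=\pi_m=1/(m\ell^2)$. Draw independent $N(0,I)$ vectors $Z_0,\dots,Z_m$, and set
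$$W_r=W+\tau_0\Big(\pi_r^{-1/2}Z_r-\sum_{j=0}^m\pi_j^{1/2}Z_j\Big),\qquad r=0,\dots,m.$$

3. Put $V_1=\widehat H(W_1)$. For $r=2,\dots,m$, choose a set $B_r$ of atoms maximizing
$$
\|(P_{V_{r-1}+B}-P_{V_{r-1}})W_r\|^2-\frac{\tau_0^2}{\pi_r}\operatorname{rank}(P_{V_{r-1}+B}-P_{V_{r-1}})-\lambda_rq(B), \tag{3.1}
$$
and put $V_r=V_{r-1}+B_r$. Here $\lambda_0=\ell^{A_2}$, $\lambda_2=2\lambda_0$ and $\lambda_{r+1}=\frac{m+1}{m-1}\lambda_r+7\lambda_0$.

4. Let $P_{S,S'}$ project onto $V_m+H(S,k_*)+H(S',k_*)$, and set
$$
T(b)=\min_{|S|=s}\ \max_{|S'|=s}\ U^T(I-P_{S,S'})W_0 .
$$

The estimator $\hat\beta$ is a grid point minimizing $|T(b)|$.

### 3.2. Tuning Parameters and Standard Errors

First $A_1$ and then $A_2$ are taken sufficiently large, depending only on the fixed quantities in (C1) and (C2). Neither error variance is needed.

By Lemma 2, $\hat\sigma_\eta^2=\mathrm{RSS}(x)/(n-D)$ and $\hat\sigma_\varepsilon^2=\mathrm{RSS}(Y)/(n-D)-\hat\beta^2\hat\sigma_\eta^2$ are consistent. Hence, when $\delta_n\ell^C=o(n^{-1/2})$, normal intervals with standard error $\hat\sigma_\varepsilon/(\hat\sigma_\eta\sqrt n)$ have asymptotically correct coverage, uniformly over designs and parameters.

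## 4. Discussion

Root-$n$ inference on a linear coefficient remains possible when neither sparse additive nuisance function can be estimated at the rate $n^{-1/4}$. The boundary is set by detection and approximation. The upper bounds need no condition on the design and no minimum signal strength.

Theorem 2 uses normality to split the data, and we do not know whether its rate holds for general errors. Theorem 3 concerns the least favorable design, and particular designs may allow faster rates. Theorem 1(b) shows that independent uniform covariates do not do so for equal classes, in the range it covers. Both estimators search over supports and use $(s_i,\alpha_i)$. Efficient computation, adaptation, and the logarithmic factors for unequal classes are not settled here.

## References

Belloni A, Chernozhukov V, Hansen C. Inference on treatment effects after selection among high-dimensional controls. Review of Economic Studies 2014;81:608–650.

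Bradic J, Chernozhukov V, Newey WK, Zhu Y. Minimax semiparametric learning with approximate sparsity. 2019. arXiv:1912.12213.

Cai TT, Guo Z. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Annals of Statistics 2017;45:615–646.

Cai TT, Low MG. Minimax estimation of linear functionals over nonconvex parameter spaces. Annals of Statistics 2004;32:552–576.

Cheng G, Zhang HH, Shang Z. Sparse and efficient estimation for partial spline models with increasing dimension. Annals of the Institute of Statistical Mathematics 2015;67:93–127.

Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey W, Robins J. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal 2018;21:C1–C68.

Donald SG, Newey WK. Series estimation of semilinear models. Journal of Multivariate Analysis 1994;50:30–40.

Frieze A, Kannan R. Quick approximation to matrices and applications. Combinatorica 1999;19:175–220.

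Gayraud G, Ingster Y. Detection of sparse additive functions. Electronic Journal of Statistics 2012;6:1409–1448.

Gu Y. Optimal use of a black-box learner in semiparametric estimation. 2026. arXiv:2607.21541.

Gu Y, Yin Q, Cai T, Fan J. Optimally taming biases in black-box models for efficient semiparametric estimation. 2026. arXiv:2606.06368.

Hu H, Simchi-Levi D. Sharp structure-agnostic minimax risk for partial linear models. 2026. arXiv:2609.07997.

Kotekal S, Gao C. Minimax signal detection in sparse additive models. IEEE Transactions on Information Theory 2024;70.

Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields 1999;113:221–253.

Meier L, van de Geer S, Bühlmann P. High-dimensional additive modeling. Annals of Statistics 2009;37:3779–3821.

Mitra R, Zhang CH. The benefit of group sparsity in group inference with de-biased scaled group Lasso. Electronic Journal of Statistics 2016;10:1829–1873.

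Ni X, Zhang HH, Zhang D. Automatic model selection for partially linear models. Journal of Multivariate Analysis 2009;100:2100–2111.

Rasines DG, Young GA. Splitting strategies for post-selection inference. Biometrika 2023;110:597–614.

Raskutti G, Wainwright MJ, Yu B. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. Journal of Machine Learning Research 2012;13:389–427.

Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. Electronic Journal of Statistics 2009;3:1305–1321.

Robinson PM. Root-N-consistent semiparametric regression. Econometrica 1988;56:931–954.

Rudelson M, Vershynin R. Hanson–Wright inequality and sub-Gaussian concentration. Electronic Communications in Probability 2013;18(82):1–9.

Speckman P. Kernel smoothing in partial linear models. J R Statist Soc B 1988;50:413–436.

Wyner AD. The common information of two dependent random variables. IEEE Transactions on Information Theory 1975;21:163–179.

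## Appendix: Proofs

We write $a\lesssim b$ when $a\le b\,\ell^C$ for some constant $C$. Let $\xi$ have independent centered entries with sub-Gaussian norm at most $\tau$. For a fixed vector $v$ and matrix $A$, each of the bounds
$$
|v^T\xi|\le C\tau\|v\|\sqrt u,\qquad 
|\xi^TA\xi-E\xi^TA\xi|\le C\tau^2(\|A\|_F\sqrt u+\|A\|u) \tag{A1}
$$
holds with probability at least $1-2e^{-u}$. The second is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

### Proof of Lemma 1

Drop the index $i$. Let $\Pi_{j,r}$ project onto the vectors of piecewise polynomials in the $j$th covariate, of degree less than $\alpha$, on $2^rk$ equal intervals. These spaces are nested and have dimension at most $C2^rk$. Taylor's formula gives $\|(I-\Pi_{j,r})f_j\|\le C\sqrt n(2^rk)^{-\alpha}$. Hence
$$
f=\sum_{j\in S}\Pi_{j,0}f_j+\sum_{r\ge1}\sum_{j\in S}u_{j,r},\qquad 
\sum_{j\in S}\|u_{j,r}\|^2\le Csn(2^rk)^{-2\alpha},
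$$
where $u_{j,r}=(\Pi_{j,r}-\Pi_{j,r-1})f_j$.

The map $(u_j)\mapsto\sum_ju_j$ on $\bigoplus_{j\in S}\operatorname{range}\Pi_{j,r}$ has squared Frobenius norm at most $Cs2^rk$. Put $\iota=\alpha-1/2$ and retain its leading $\lfloor sk2^{-\iota r}\rfloor$ left singular vectors. The remaining squared singular values are at most $C2^{(1+\iota)r}$.

Let $H(S,k)$ be spanned by the retained vectors for all $r\ge1$ and the ranges of the $\Pi_{j,0}$, $j\in S$. Its dimension is at most $C_0sk$. The distance from $f$ is at most $C\sqrt{sn}\,k^{-\alpha}\sum_r2^{-\iota r/2}$. ∎

### Proof of Lemma 2

For $P=P_H$,
$$
\|(I-P)W\|^2=\|(I-P)\mu\|^2+2\mu^T(I-P)\xi+\|\xi\|^2-\|P\xi\|^2 .
$$
There are at most $p^{s_1+s_2}$ spaces. By (A1), the absolute value of the cross term is at most $\frac12\|(I-P)\mu\|^2+C\tau^2(s_1+s_2)L$ for all of them.

Suppose $k_1\ge k_2$. Then $P$ is the sum of a projection of rank $C_0s_1k_1$, determined by $S_1$, and one of rank $C_0s_2k_2$, determined by $(S_1,S_2)$. Applying (A1) to each gives, simultaneously,
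$$
\big|\|P\xi\|^2-\tau^2D\big|\le C\tau^2\{s_1\sqrt{k_1L}+(s_1+s_2)\sqrt{k_2L}\}\le C\tau^2\mathcal E .
$$
Thus $\|(I-P)W\|^2-\|\xi\|^2+\tau^2D$ lies between $\frac12\|(I-P)\mu\|^2-C\tau^2\mathcal E$ and $\frac32\|(I-P)\mu\|^2+C\tau^2\mathcal E$. By Lemma 1, the true supports give $\|(I-P)\mu\|^2\le C(\mathcal E+\|\mu_0\|^2)$. Comparing this space with the minimizer proves the lemma. ∎

The lower bounds use the fact that a randomly chosen component can imitate noise. The next lemma is a version of the soft covering argument that goes back to Wyner (1975). We write $\mathcal I$ for mutual information.

### Lemma 3

*Let $z$ be standard normal, or symmetric with $|z|\le1$. A word is a vector of $\nu$ independent copies of $z$, with a fixed partition of its coordinates into $k'$ cells of size at most $2\nu/k'$. From a list $\mathcal D$ of $N'$ independent words, choose one uniformly. Multiply each of its cells by an independent random sign, and the whole word by $b\in[0,c]$. Call the result $v$. Then, for independent $\zeta\sim N(0,I/2)$,*
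$$
\mathcal I(\mathcal D;\,v+\zeta)\le\exp(Cb^4\nu^2/k')/N' .
$$
*For independent pairs $(\mathcal D_l,v_l)$ of this kind and fixed linear isometries $Q_l$ into $\mathbb R^n$, the information between $(\mathcal D_l)$ and $\sum_lQ_lv_l+N(0,I/2)$ is at most the sum of these bounds.*

*Proof.* Let $\phi$ be the $N(0,1/2)$ density and $\bar\phi(y)=E\phi(y-bz)$. Let $F_j$ be the density of $v+\zeta$ given the list and the choice of word $j$. The $F_j$ are independent, with mean $\bar F=\bar\phi^{\otimes\nu}$. Bounding Kullback–Leibler divergence by chi-square divergence gives
$$
\mathcal I\le\frac1{N'}\max_jE\int\frac{F_j^2}{\bar F},\qquad 
E\int\frac{F_j^2}{\bar F}=\prod_{\text{cells}}\frac{a_+^{\nu_c}+a_-^{\nu_c}}2,
$$
where the $\nu_c$ are the cell sizes and $a_\pm=E\int\phi(y-bz)\phi(y\mp bz)/\bar\phi(y)\,dy$.

We claim that $a_\pm=A\pm B$ with $A=1+O(b^4)$ and $B=O(b^2)$. For normal $z$, direct integration gives $a_\pm=1/(1\mp\varrho)$ with $\varrho=b^2/(b^2+1/2)$. For bounded $z$, split $\phi(y-bz)$ into
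$$\phi_0=\phi(y)e^{-b^2z^2}\cosh(2bzy),\qquad \phi_1=\phi(y)e^{-b^2z^2}\sinh(2bzy).$$
Then $A-1=\int\operatorname{var}(\phi_0)/\bar\phi$ and $B=\int E\phi_1^2/\bar\phi$. The claim follows from Taylor's formula and $\bar\phi\ge e^{-b^2}\phi$.

Each factor in the product is therefore at most $A^{\nu_c}\cosh(\nu_cB/A)\le\exp(Cb^4\nu_c^2)$. Since $\sum\nu_c^2\le2\nu^2/k'$, the first assertion follows.

For the second, apply the chain rule over the lists. By independence, its $l$th term can only increase when we condition on all other pairs $(\mathcal D_j,v_j)$. It then equals $\mathcal I(\mathcal D_l;v_l+\zeta)$. ∎

Fix a smooth function $\psi$ with compact support in $(0,1)$, odd about $1/2$, with range $[-1,1]$. For $\omega\in\mathbb R^k$, put $\psi_\omega(t)=\sum_{c=1}^k\omega_c\psi(kt-c+1)$. There is $c_0>0$ such that, for $i=1,2$,
$$
\|\psi_\omega\|_{C^{\alpha_i}}\le R\quad\text{whenever}\quad\|\omega\|_\infty\le c_0k^{-\alpha_i}. \tag{A2}
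$$

### Proof of Theorem 1

(a) Here $\mathcal E$ is of order $s\sqrt{kL}$, which is of order $nr_n=o(n)$. Put $P=P_V$. Lemma 2, applied to $x$ and $Y$, shows that $\|(I-P)g\|^2$ and $\|(I-P)(f+\beta g)\|^2$ are $O_p(\mathcal E)$. So is $\|(I-P)f\|^2$. Now
$$
x^T(I-P)(f+\varepsilon)=\eta^T\varepsilon-\eta^TP\varepsilon+g^T(I-P)f+g^T(I-P)\varepsilon+\eta^T(I-P)f .
$$
The space $V$ has at most $p^{4s}$ possible values, each of dimension at most $Csk$. By (A1) and a union bound, every term after the first is $O_p(\mathcal E)$, and $\|P\eta\|^2=O_p(sk)$. The denominator in (2.1) is therefore $\|\eta\|^2\{1+o_p(1)\}$, which proves (a).

(b) The term $n^{-1/2}$ follows from the submodel $f=g=0$.

For $r_n$, form $s$ disjoint lists of $\lfloor p/s\rfloor$ covariates. Choose one covariate uniformly from each list and give it the component $b\psi_\omega$, with independent random signs $\omega_c$ and $b=c'k^{-\alpha}$. Let $F$ be the sum. Take $f=g=F$, $\beta=0$ and unit error variances. Then $(x+Y)/2=F+N(0,I/2)$, while $x-Y$ is independent noise.

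Since $kL=o(n)$, with probability tending to one each of the $k$ intervals of every covariate contains at most $2n/k$ observations. Condition on the intervals containing the observations. The positions within them remain independent and uniform. Since $b^4n^2/k\le c'^4L$, Lemma 3 bounds the information between the positions and the data by $2s^2p^{Cc'^4-1}$. This tends to zero for small $c'$. By Pinsker's inequality we may therefore, at total variation cost $o(1)$, replace $F$ by a vector independent of the design. Its entries are independent sums of $s$ independent copies of $b\psi(u)$, with $u$ uniform.

Replace these $s$ summand vectors, one at a time, by normal vectors of the same variance. The first three moments agree. After adding $N(0,1/2)$ noise, Taylor's formula shows that the two coordinate densities differ by $O(b^4)$ in $L^2(1/\phi)$, and both exceed $\phi/2$. Their squared Hellinger distance is thus $O(b^8)$. The total variation cost of all replacements is at most $Cs\sqrt n\,b^4\le Cr_n\sqrt{kL/n}=o(1)$.

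The data now consist of independent normal pairs with variances $1+v$ and covariance $v=sb^2\int\psi^2$, which is of order $r_n$. This is model (1.1) with $f=g=0$, $\beta=v/(1+v)$, $\sigma_\eta^2=1+v$ and $\sigma_\varepsilon^2=1+v/(1+v)$. Le Cam's two-hypothesis argument finishes the proof. ∎

### Proof of Theorem 2

Fix $b$ and put $\Delta=\beta-b$. Write $W=\mu+\xi$, where $\mu=EW$ and $\xi\sim N(0,\tau^2I)$ with $1/2\le\tau^2\le20$. Let $u$ be the nuisance function in the simpler class, and $S_0$ its support. Then
$$
U=u+\theta_0\mu+\theta\xi+\zeta,\qquad 
\xi^T(\theta\xi+\zeta)=\eta^T\varepsilon+\Delta\|\eta\|^2, \tag{A3}
$$
where $|\theta_0|,|\theta|\le C|\Delta|$, and $\zeta$ is spherical normal with bounded variance, independent of $\xi$. Indeed, if $W=x$, take $\theta_0=\theta=\Delta$ and $\zeta=\varepsilon$. Otherwise $\xi=\varepsilon+\Delta\eta$, and we take $\theta_0=0$, $\theta=\Delta\sigma_\eta^2/\tau^2$ and $\zeta=\eta-\theta\xi$.

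Each probability bound below fails with probability $O(n^{-4})$. By (C2), $\kappa$ and $s_i/N$ tend to zero polynomially.

*Step 1: independent copies.* Our choice of $k_i$ gives $\mathcal E\lesssim n\bar\rho$. By Lemma 2 and (A1), $|\mathrm{RSS}(W)/(n-D)-\tau^2|\lesssim\kappa$. For large $A_1$, therefore,
$$0\le\tau^2-\tau_0^2\lesssim\kappa .$$
We analyze the algorithm for a fixed grid value $\tau_0^2$ with this property. A union bound over the $O(n^2)$ pairs $(b,\tau_0^2)$ then covers the values actually used.

On an enlarged probability space, write $\xi=\xi_0+\xi_1$, with independent normal parts of variances $\tau^2-\tau_0^2$ and $\tau_0^2$, both independent of $\zeta$. Put $\tilde\mu=\mu+\xi_0$, and note that $\|\xi_0\|^2\lesssim n\kappa$. Computing covariances shows that, given $\xi_0$, the $W_r$ are independent with laws $N(\tilde\mu,\tau_0^2I/\pi_r)$. Lemma 2 gives
$$
\|(I-P_{V_1})\tilde\mu\|^2\lesssim n\kappa . \tag{A4}
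$$

*Step 2: one round.* Define $G_V(B)=\|(P_{V+B}-P_V)\tilde\mu\|^2$. Condition on $\xi_0$ and the earlier rounds, and put $V=V_{r-1}$. Let $\widehat G(B)$ be (3.1) without its penalty. For large $A_2$, we claim that for all sets $A,B$ of atoms,
$$
|\widehat G(A\cup B)-\widehat G(A)-G_{V+A}(B)|\le G_{V+A}(B)/m+\lambda_0\{q(A)+q(B)\}. \tag{A5}
$$

There are at most $\exp(Cjs\ell)$ sets of $j$ atoms. By (A1), the part of the difference that is linear in $W_r-\tilde\mu$ is $\lesssim\{G_{V+A}(B)\,s(|A|+|B|)\}^{1/2}$ in absolute value, simultaneously for all $A,B$. This is at most $G_{V+A}(B)/m$ plus a term $\lesssim q(A)+q(B)$.

For the centered quadratic part of $\widehat G(A)$, add the atoms of $A$ in decreasing order of level. Suppose $j$ of them have level at least $k$. The projection increment at level $k$ is determined by $k$ and these $j$ atoms, and has rank at most $C_0jsk$. By (A1) and a union bound, its centered quadratic form is $\lesssim js\sqrt k\le q(A)$ in absolute value. There are $O(\ell)$ levels. The same bound applies to $A\cup B$, which proves (A5).

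*Step 3: iteration.* Compare $B_r$ with the empty set and with $B_r\cup B$. By (A5),
$$
(\lambda_r-\lambda_0)q(B_r)\le(1+1/m)G_{V_{r-1}}(B_r), \tag{A6}
$$
$$
(1-1/m)G_{V_r}(B)\le(\lambda_r+\lambda_0)q(B)+\lambda_0q(B_r)\quad\text{for all }B. \tag{A7}
$$
By (A4) and (A6), $q(B_2)\le\kappa N$ for large $A_2$.

Combine (A6) at round $r+1$ with (A7) at $B=B_{r+1}$. Since $(m+1)/(m-1)\le2$, the definition of $\lambda_{r+1}$ gives $4\lambda_0q(B_{r+1})\le2\lambda_0q(B_r)$. The costs thus halve at each round. It follows that $q(B_m)<1$, so $B_m$ is empty.

An atom has dimension at most $C_0/\kappa$ times its cost, and $\lambda_m\le Cm\lambda_0$. Writing $V=V_m$ from now on, we conclude that
$$
\dim V\le CN,\qquad G_V(B)\lesssim q(B)\quad\text{for all }B. \tag{A8}
$$

*Step 4: the final statistic.* Since $P_{S,S'}$ is symmetric in $(S,S')$, the value $T(b)$ lies between the minimum and the maximum over $S$ of $w^TU$, where
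$$w=(I-P)W_0,\qquad P=P_{S_0,S}.$$
It suffices to expand $w^TU$ uniformly in $S$. Put $w_0=(I-P_V)W_0$ and $\chi=W_0-\tilde\mu$. The vector $\chi$ is independent of $(V,\xi_0)$, so $\|P\chi\|^2\le CN$ for all $S$. Also
$$w-\xi=(I-P)\tilde\mu-P\chi+(W_0-W)-\xi_0,$$
and $\|W_0-W\|\le C\sqrt n/\ell$. By (A4), $\|w-\xi\|\le C\sqrt n/\ell$, and the same bound holds for $w_0$. Since $w^T\mu=w^T(I-P)(\tilde\mu-\xi_0)$,
$$
|\theta_0w^T\mu|+|\theta(w-\xi)^T\xi|\le Cn|\Delta|/\ell . \tag{A9}
$$

Next, (A1) and (A8) give $\|w-w_0\|^2=\|(P-P_V)W_0\|^2\lesssim sk_*$. The vector $\zeta$ is independent of all the weights and of $\xi$. Apply (A1) once to $w_0-\xi$, and with a union bound over $S$ to $w-w_0$:
$$
|(w_0-\xi)^T\zeta|\le C\sqrt{n/\ell},\qquad |(w-w_0)^T\zeta|\lesssim s\sqrt{k_*}. \tag{A10}
$$

It remains to bound $w^Tu=\chi^T(I-P)u+\tilde\mu^T(I-P)u$. Put $d(k)=\sqrt{sn}\,k^{-\alpha}$. By Lemma 1 and (A1), the first term is $\lesssim\sqrt s\,d(k_*)$ in absolute value.

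For the second, let $u_k$ be the projection of $u$ on $H(S_0,k)$. Then $(I-P)u_{k_*}=0$. Let $P'$ project on the sum of the range of $P$ and the atoms $H(S_0,k)$ and $H(S_0,2k)$. By (A8), applied to four atoms,
$$
|\tilde\mu^T(I-P)(u_{2k}-u_k)|\le\|(P'-P)\tilde\mu\|\,\|u_{2k}-u_k\|\lesssim q(k)^{1/2}d(k).
$$
At the last level, $sk>N/2$, so (A4) gives $|\tilde\mu^T(I-P)(u-u_k)|\lesssim(n\kappa)^{1/2}d(k)\lesssim q(k)^{1/2}d(k)$.

Because $\alpha>1/2$, the quantity $q(k)^{1/2}d(k)$ decreases in $k$. Summing over the levels and using $kn^{-1/2}\le\sqrt k$, we get
$$
|w^Tu|\lesssim s\sqrt n\,k_*^{1/4-\alpha}+s\sqrt{n\bar\rho}\,k_*^{1/2-\alpha}. \tag{A11}
$$

We always have $s\sqrt{k_*}\le s\sqrt K+s\sqrt{k_0}\le n\delta_n$. If $\max(K,k_0)\le N/s$, both terms in (A11) are $O(s\sqrt{k_*})$. Otherwise $k_*=\lfloor N/s\rfloor$. The first term is then at most $d(k_*)^2+s\sqrt{k_*}\lesssim n\delta_n$, and the second is $\lesssim$ $n$ times the last term of (2.2).

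*Step 5: inversion.* Equations (A3) and (A9)–(A11) give, for every grid point,
$$
\big|T(b)-(\beta^{\rm or}-b)\|\eta\|^2\big|\le Cn|\beta-b|/\ell+C\sqrt{n/\ell}+n\delta_n\ell^C .
$$
Moreover, $n/4\le\|\eta\|^2\le4n$ and $|\beta^{\rm or}-\beta|\le C\sqrt{\ell/n}$. We may therefore replace $|\beta-b|$ by $|\beta^{\rm or}-b|$ on the right. Comparing $\hat\beta$ with the grid point nearest $\beta^{\rm or}$ proves the theorem. ∎

To prove Theorem 3, we first construct two nearly indistinguishable priors on vectors, and then a design on which those vectors are additive functions. The error variances are one throughout. We may assume that $n$ is a power of two, since we can work with the next power of two and delete rows.

Let $k\to\infty$ be a power of two and $M=n/k$. Index the rows by $(c,i)$ with $c\le k$ and $i\le M$. Given a Hadamard matrix $(e_{ij})$ of order $M$, define isometries $Q_j:\mathbb R^k\to\mathbb R^n$ by
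$$(Q_jv)_{(c,i)}=M^{-1/2}e_{ij}v_c .$$
Their ranges, called *blocks*, are orthogonal and span $\mathbb R^n$. A prior on $(f,g)$ is *block normal* if, given some latent variables, the pairs $((Q_j^Tf)_c,(Q_j^Tg)_c)$ are independent centered normal, with covariance matrices depending only on $j$.

The next lemma uses moment matching, as in Lepski et al. (1999).

### Lemma 4

*Let $\pi,a_1,a_2\in(0,1]$ with $a_1a_2\le k^{-1/2}$. Declare one or both of $f,g$ sparse, subject to $a_i^2\le k^{-1/2}$ for each sparse vector. There are two block normal priors, with $\beta=d$ and $\beta=-d$ for some $d\ge c\pi a_1a_2/\ell^4$, with these properties.*

1. *The block variances of $f$ and $g$ are at most $a_1^2$ and $a_2^2$. In each block, the absolute covariance is at most the variance of any vector whose $a_i$ is the larger or equal one.*
2. *Each block is active with probability at most $\pi$, and sparse vectors vanish on inactive blocks.*
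3. *The two laws of $(x,Y)$ are at total variation distance $o(1)$.*

*Proof.* Put $J=\lceil\ell\rceil$, $h=c'a_1a_2/(6J^3)$ and $d=\pi h/(2J)$, with $c'$ small. Lagrange interpolation in the squared argument shows that every polynomial $P$ of degree at most $2J$ satisfies
$$
P(d)-P(-d)=\sum_{i=1}^Jw_i\{P(ih)-P(-ih)\},\qquad 
w_i=\frac d{ih}\prod_{\substack{1\le l\le J\\ l\ne i}}\frac{l^2-d^2/h^2}{l^2-i^2}.
$$
The absolute value of the product is at most $2(J!)^2/\{(J-i)!(J+i)!\}\le2$. Hence $\sum|w_i|\le\pi$.

Move all terms to one side, and normalize the positive and negative parts of the resulting signed measure. This gives probability measures $\Lambda_\pm$ with the same first $2J$ moments. The measure $\Lambda_\pm$ has mass at least $1-\pi$ at $\pm d$, and its remaining mass on the nodes $\{ih:1\le|i|\le J\}$.

Under $\beta=\pm d$, draw $\theta$ from $\Lambda_\pm$ independently for each block. Call a block active if $\theta\ne\beta$. For $i=1,2$, put $v_i(\theta)=c'a_i^2(\theta^2-d^2)/(Jh)^2$ if the corresponding vector is sparse, and $v_i(\theta)=c'a_i^2$ otherwise. In each block take
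$$
\operatorname{var}g=v_2,\qquad \operatorname{cov}(f,g)=\gamma=(\theta-\beta)(1+v_2),\qquad \operatorname{var}f=v_1+\frac{\gamma^2}{1+v_2}.
$$
On inactive blocks $\gamma=0$. On active blocks $v_i\ge3c'a_i^2/(4J^2)$ and $|\gamma|\le4Jh=2c'a_1a_2/(3J^2)$. So these are valid covariance matrices, and properties 1 and 2 hold.

Given $\theta$, a block of data consists of $k$ independent normal pairs. In each pair, $x$ has variance $1+v_2(\theta)$, and $y$ given $x$ is $N(\theta x,1+v_1(\theta))$. Their joint density $F_\theta$ is the same under both priors, and extends analytically to the complex disc $|\theta|\le2Jh$.

On this disc, the covariance matrix of a pair is within $Cc'k^{-1/2}$ of a fixed real matrix close to the identity. Write its inverse as $A+\mathrm iB$ with $A,B$ real. The complex normal density has $L^1$ norm
$$|\det(A+\mathrm iB)/\det A|^{1/2}\le1+C\|B\|^2\le1+C/k .$$
Thus $\|F_\theta\|_1\le C$ on the disc. By Cauchy's formula, the Taylor polynomial of degree $2J$ approximates $F_\theta$ within $C4^{-J}$ in $L^1$ for $|\theta|\le Jh$. The moments match, so the total variation distance over all blocks is at most $CM4^{-J}=o(1)$. ∎

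### Lemma 5

*Consider two block normal priors with $\beta=\pm d$, where $0<d\le1$, whose data laws are at total variation distance $o(1)$. For the vector assigned to class $i$, let $\sigma_j^2$ be its block variances. Suppose each of $f,g$ satisfies one of the following conditions with probability tending to one, using the same condition under both priors.*

(a) *At most $s_i$ of the $\sigma_j$ are nonzero, and $\max_j\sigma_j^2\le nk^{-2\alpha_i-1}\ell^{-4}$.*

(b) *$M^{-1}\sum_j\sigma_j^2\le s_i^{2\alpha_i+1}n^{-2\alpha_i}\ell^{-4}$.*

(c) *$k\ge K_i$, $\sum_j\lceil\sigma_j^2k\ell^4/\sqrt{K_i}\rceil\le s_i$, and the absolute covariance in block $j$ is at most $\sigma_j^2$.*

*Suppose (c) is used at most once. Then there is a design on which every estimator has error at least $d$ with probability at least $1/2-o(1)$ at some parameter value satisfying (C1). It uses $o(n)$ covariates if (c) is not used, and $o(n^4)$ otherwise.*

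*Proof.* Partition the rows into $k'$ cells, and let $z\in[-1,1]^n$. For row $l$ in cell $c$, choose $t_l$ in the $c$th of $k'$ equal intervals so that $\psi(k't_l-c+1)=z_l$. By (A2), this one covariate represents every vector $(\omega_{c(l)}z_l)$ with $\|\omega\|_\infty\le c_0k'^{-\alpha_i}$ as an admissible component. We use this fact in three ways. Call the vector to be represented $v$. The bounds below hold with probability tending to one.

Under (a), use one covariate for each block $j$, with $k'=k$ and $z_{(c,l)}=e_{lj}$. The required amplitudes are $M^{-1/2}(Q_j^Tv)_c$, which are uniformly $O(k^{-\alpha_i}\ell^{-3/2})$.

Under (b), let $s'$ be the largest power of two not exceeding $s_i$. Use $n/s'$ cells of size $s'$. On each cell take a Hadamard matrix of order $s'$, with its rows multiplied by independent random signs. Its columns define $s'$ covariates and span all vectors on the cell. The entries of $v$ are conditionally normal with variance $M^{-1}\sum_j\sigma_j^2$. By Hoeffding's inequality, the amplitudes representing $v$ are at most
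$$C\|v\|_\infty\sqrt{\ell/s'}\le C(s'/n)^{\alpha_i}/\ell .$$
In cases (a) and (b), the prior is unchanged and the covariates are independent of it.

Under (c), divide $\{1,\dots,k\}$ into $k'$ equal cells, where $k'$ is the largest power of two not exceeding $K_i$. For each block generate $s_i$ independent lists of $n^2$ normal words of length $k$. All their entries are at most $\ell$ in absolute value. A word $(z_c)$ of block $j$ defines one covariate through the vector $(e_{lj}z_c/\ell)$ and the induced partition of the rows. This uses $Ms_in^2=o(n^4)$ covariates.

Given the latent variables, use $r_j=\lceil\sigma_j^2k\ell^4/\sqrt{K_i}\rceil$ lists in block $j$. Generate $Q_j^Tv$ as the sum of the corresponding $r_j$ vectors of Lemma 3, with $b=\sigma_j/\sqrt{r_j}$. An empty sum is zero. Since $b^2\le\sqrt{K_i}/(k\ell^4)$, each component has amplitude $b\ell M^{-1/2}\le K_i^{-\alpha_i}/\ell$ and is admissible. Averaged over the words, $v$ has exactly its prescribed normal law. Generate the other nuisance vector from its prescribed conditional law given $v$, and represent it by (a) or (b).

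In each block, that other vector is a multiple of $v$, with coefficient at most one in absolute value, plus independent normal noise. Consequently, given the latent variables, the pair $(g+\eta,f+\varepsilon)$ can be generated from $v+N(0,I/2)$ without using the words. By Lemma 3, the conditional information between the words and the data is at most $Cs_i/n^2=o(1)$.

In all cases, the joint law of design and data is therefore within $o(1)$ in total variation of the product of the design law and the original data law. The design law is the same under both priors. By Markov's inequality, some fixed design makes both the distance between the two data laws and the prior mass outside (C1) tend to zero. Le Cam's argument completes the proof. ∎

### Proof of Theorem 3

The term $n^{-1/2}$ follows from the submodel $f=g=0$. For $\delta_n$ we apply Lemma 5. Since $K_i^{2\alpha_i+1/2}=n$,
$$
\rho_i=\frac{s_i\sqrt{K_i}}n\{1+(s_iK_i/n)^{2\alpha_i}\}. \tag{A12}
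$$
The second and third terms of (2.2) equal
$$
s\sqrt{k_0}/n\qquad\text{and}\qquad(s\sqrt{k_0}/n)(sk_0/n)^{\alpha-1/2}. \tag{A13}
$$
Below, $k\approx y$ means that $k$ is the largest power of two not exceeding $y$. If $\pi=s'k/(n\ell)$, Markov's inequality shows that at most $s'$ blocks are active with probability tending to one.

*Case 1: $\bar\rho\le2K^{-1/2}$.* Here $sK\le2n$ and $k_0\le CK$. By (A12) and (A13), $\delta_n$ is of order $s\sqrt K/n$. We use Lemma 4 with both vectors sparse and $a_1^2=a_2^2=k^{-1/2}\ell^{-5}$.

Suppose first that $\bar s\bar K>n$, so that $\bar\rho\le2\bar s^{2\bar\alpha+1}n^{-2\bar\alpha}$. Take $k\approx K$ and $\pi=sk/(n\ell)$. The simpler class satisfies (a). The other satisfies (b), because $M^{-1}\sum_j\sigma_j^2\le s\sqrt k\,\ell^{-5}/n\le\bar\rho\ell^{-5}$. We obtain $d\gtrsim s\sqrt K/n$.

Suppose next that $\bar s\bar K\le n$. By (A12), $s\sqrt K\le2s_i\sqrt{K_i}$ for both $i$. Take
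$$k\approx\max(K,\bar K),\qquad s'=\lfloor s\sqrt K/(\ell\sqrt k)\rfloor,\qquad \pi=s'k/(n\ell).$$
If $s'=0$, then $\delta_n\le C\ell\sqrt k/n=o(n^{-1/2})$, and there is nothing to prove. Otherwise, a class with the larger $K_i$ has $s'\le s_i\le2n/k$. So $\pi\le1$, and that class satisfies (a). This covers both classes when $\alpha_1=\alpha_2$. When the indices differ, the class with the smaller $K_i$ satisfies (c), since
$$
s'\big\lceil\sqrt k/(\ell\sqrt{K_i})\big\rceil\le2s'\sqrt{k/K_i}\le4s_i/\ell .
$$
We obtain $d\gtrsim s'\sqrt k/n\gtrsim s\sqrt K/n$.

*Case 2: $\bar\rho>2K^{-1/2}$.* Now $K<k_0<n$. The first term of $\rho$ is at most the second term of (2.2), and the second term of $\rho$ is at most the third. So $\delta_n$ has the order of the larger quantity in (A13). Take $k\approx k_0$, and give the more complex class the variance bound $\bar a^2=\bar\rho\ell^{-5}$.

If $\bar s\bar K>n$, this class satisfies (b). If $\bar s\bar K\le n$, then
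$$2K^{-1/2}<\bar\rho\le2\bar s\sqrt{\bar K}/n\le2\bar K^{-1/2}.$$
This forces $\bar\alpha>\alpha$, so $\bar K=o(K)$. It also gives $\bar s>n/\sqrt{K\bar K}$, so $M=o(\bar s)$. The sum in (c) is at most $M+2\bar s/\ell\le\bar s$. Hence (c) holds provided its covariance condition does.

If $sk_0\le n$, apply Lemma 4 with only the simpler vector sparse. Use the variance bound $a^2=nk_0^{-2\alpha-1}\ell^{-5}$ for it, and $\pi=sk/(n\ell)$. Then
$$a^2\le k_0^{-1/2}\ell^{-5}=a\bar a .$$
Thus Lemma 4 applies and $a\le\bar a$, which gives the covariance condition. The simpler class satisfies (a), and $d\gtrsim s\sqrt{k_0}/n$.

If $sk_0>n$, put $a^2=s^{2\alpha+1}n^{-2\alpha}\ell^{-5}\le\bar a^2$. Let $(a_1,a_2)$ be $(a,\bar a)$ in the order of the classes. For $Z\sim N(0,I)$, take
$$
f=\mp a_1Z,\qquad g=a_2Z,\qquad \beta=\pm a_1a_2/(1+a_2^2).
$$
Under both signs, $x$ and $Y$ are independent centered spherical normal vectors, with variances that do not depend on the sign. The two data laws are therefore identical. The simpler class satisfies (b), the covariance condition holds, and $d\gtrsim(s^{2\alpha+1}n^{-2\alpha}\bar\rho)^{1/2}$.

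In each construction $d\gtrsim\delta_n$, and condition (c) was used only when $\alpha_1\ne\alpha_2$. Lemma 5, with the unused covariates set to zero, proves the theorem. ∎
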